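# The set of dominant multivariate eigenvalues of the maximal correlation problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Each global maximizer of the maximal correlation problem with $m$ sets of variables carries a vector of $m$ multivariate eigenvalues. This vector is known to be unique when $m=2$ or the matrix is nonnegative, but not in general. We ask which sets of such vectors can occur when the block sizes are unrestricted, and obtain four results. First, for $m=3$, a nonempty finite set of vectors with a common sum occurs if and only if it is the vertex set of a convex polygon, possibly a point or a segment. Secondly, for $m=3$ and without finiteness, the set lies on the boundary of its convex hull in the plane of constant sum, and the hull is a spectrahedron. An arc of a hyperbola can occur, but an arc of an ellipse cannot. Thirdly, for $m\ge3$, a line on which no coordinate is constant contains at most $2\lfloor (m-1)/2\rfloor$ of the vectors, and this is sharp for every $m$. Lastly, if $m$ may be large and constant coordinates are allowed, every nonempty compact semialgebraic set occurs up to an affine embedding.

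**Keywords** Maximal correlation problem · Multivariate eigenvalue problem · Global maximizer · Convex position · Spectrahedron

## 1 Introduction

The maximal correlation problem (MCP) seeks linear combinations of $m$ sets of variables that are as strongly correlated as possible [6,7]. Let $A=(A_{ij})\in\mathbb R^{n\times n}$ be symmetric, with blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$, and partition $x\in\mathbb R^n$ accordingly. The problem is

$$r^*=\max_{x\in\mathcal M}x^\top Ax,\qquad \mathcal M=\{x:\ \|x_i\|_2=1,\ i=1,\dots,m\}.\tag{1.1}$$

Every global maximizer solves the multivariate eigenvalue problem [3]

$$Ax=D(\lambda)x,\qquad D(\lambda)=\operatorname{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\},\tag{1.2}$$

with $\lambda_i=x_i^\top(Ax)_i$. We call $(x,\lambda)$ a *global pair* and $\lambda\in\mathbb R^m$ a *dominant multivariate eigenvalue*. The set $\mathcal L(A)$ of all such $\lambda$ is compact and semialgebraic, and lies in the hyperplane

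$$\Pi=\{\lambda:\ \lambda_1+\dots+\lambda_m=r^*\}.$$

We need not assume that $A$ is positive definite, since

$$\mathcal L(\alpha A+\beta I)=\alpha\mathcal L(A)+\beta\mathbf 1\qquad(\alpha>0).\tag{1.3}$$

Hanafi and Ten Berge [4] showed that $A-D(\lambda)$ is negative semi-definite at every global pair if $m=2$ or $A$ is entrywise positive. Zhang, Liao and Sun [12] extended this to nonnegative $A$, and deduced that $\mathcal L(A)$ is a single point in these cases. They also gave a $3\times3$ example in which it is not, and asked how many points it has. Work on semidefinite relaxations, such as [9,10], provides certificates of global optimality. However, whenever a certificate $A-D(\lambda)\preceq0$ exists, $\mathcal L(A)$ is again a single point [12, Theorem 3.1].

Outside the certified case, the closest results we know concern the Celis–Dennis–Tapia problem. Yuan [11] bounded the number of negative eigenvalues of the Hessian of its Lagrangian, and Chen and Yuan [2] studied the location of its multipliers. Lemma 2.3 below is the counterpart of Yuan's bound and serves only as a tool.

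In this paper we ask *what shape $\mathcal L(A)$ can have*. For three sets, uniqueness is replaced by convex position, and for finite sets this is the only restriction (Theorem 5.3). In particular, every finite cardinality occurs already for $m=3$. Infinite sets obey further algebraic restrictions (Theorem 4.4). For general $m$, a trace of uniqueness survives as a sharp bound on collinear points, independent of the block sizes (Theorem 3.1 and Corollary 5.5). The bound requires all coordinates to vary along the line, and fails otherwise (Theorem 5.6).

Section 2 collects consequences of global optimality. Section 3 proves the bound on lines, and Sect. 4 gives the restrictions for three sets. In Sect. 5 we construct matrices with prescribed $\mathcal L(A)$. Concluding remarks follow in Sect. 6.

## 2 Consequences of global optimality

Put $H_\lambda=A-D(\lambda)$ and $E=\{d\in\mathbb R^m:\sum_i d_i=0\}$. Let $Q(x,y)$ be the orthogonal projection of $(x_1^\top y_1,\dots,x_m^\top y_m)$ onto $E$, and write $Q(y)=Q(y,y)$. Then

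$$x^\top D(d)y=d\cdot Q(x,y)\qquad(d\in E).$$

A nonzero $y$ is a multiple of a point of $\mathcal M$ exactly when $Q(y)=0$.

**Lemma 2.1**

*(a) If $\lambda\in\Pi$, $y\ne0$ and $Q(y)=0$, then $y^\top H_\lambda y\le0$. Equality holds if and only if $y$ is a multiple of a global maximizer.*

*(b) If $(x,\lambda)$ is a global pair and $Q(x,z)=0$, then $z^\top H_\lambda z\le0$.*

*(c) If $(x,\lambda)$ and $(x',\lambda')$ are global pairs with $\lambda\ne\lambda'$, then $Q(x,x')$ is nonzero and orthogonal to $\lambda-\lambda'$.*

*Proof* Part (a) restates (1.1). In (b), $z-cx$ is tangent to $\mathcal M$ at $x$ for some $c$, and $H_\lambda x=0$. The assertion is therefore the second-order necessary condition [12, Lemma 2.2].

The orthogonality in (c) follows from (1.2) and the symmetry of $A$. Suppose $Q(x,x')=0$. Then $x_i^\top x_i'=c$ for all $i$, and $|c|<1$ because $x'\neq\pm x$. Thus $x_i$ and $x_i'$ are linearly independent for every $i$. The vector $y=x+x'$ satisfies $Q(y)=0$ and $y^\top H_\lambda y=0$. By (a), $Ay=D(\mu)y$ for some $\mu$, that is,

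$$\lambda_ix_i+\lambda_i'x_i'=\mu_i(x_i+x_i'),\qquad i=1,\dots,m.$$

This gives $\lambda=\mu=\lambda'$, a contradiction. □

We shall use the following standard fact twice.

**Lemma 2.2** *Let $k\ge1$. If a smooth map $\mathbb{RP}^k\to\mathbb R^k$ has an invertible derivative at each zero, then it has an even number of zeros.*

*Proof* The number of preimages of a regular value is constant modulo 2 [8, §4], and points outside the compact image have none. □

**Lemma 2.3** *Let $m\ge2$ and let $(x,\lambda)$ be a global pair. Then $H_\lambda$ has at most $m-2$ positive eigenvalues. Consequently, if $z^*H_\lambda z\ge0$ on a subspace $W\subset\mathbb C^n$ with $W\cap\ker H_\lambda=0$, then $\dim W\le m-2$.*

*Proof* Suppose $H_\lambda$ is positive definite on a real subspace $U$ of dimension $m-1$. Consider the map $[y]\mapsto Q(y)/\|y\|^2\in E$ on the projective space of $U\oplus\mathbb Rx$. By Lemma 2.1(a), its only zero is $[x]$. Its derivative there is $z\mapsto 2Q(x,z)/m$, $z\in U$, which is injective by Lemma 2.1(b). This contradicts Lemma 2.2.

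If $\dim W>m-2$, then $W$ contains a nonzero $z$ in the nonpositive spectral subspace of $H_\lambda$. The inequality $z^*H_\lambda z\ge0$ then forces $H_\lambda z=0$. □

## 3 Dominant multivariate eigenvalues on a line

We call a vector $d$, and any line with direction $d$, *transverse* if $d_i\ne0$ for all $i$.

**Theorem 3.1** *If $m\ge3$, a transverse line contains at most $2\lfloor (m-1)/2\rfloor$ points of $\mathcal L(A)$.*

*Proof* Let $(x^j,\lambda+s_jd)$, $j=1,\dots,k$, be global pairs, where $k\ge2$, the $s_j$ are distinct and $d$ is transverse. Then $\lambda\in\Pi$ and $d\in E$. It suffices to show that $k\le m-1$, and that $k$ is even if equality holds.

Write $H=H_\lambda$ and $D=D(d)$. We have $Hx^j=s_jDx^j$ with $D$ invertible, so the $x^j$ are linearly independent. Moreover, $(x^j)^\top Dx^l=0$ for all $j,l$, by Lemma 2.1(c) if $j\ne l$ and because $d\in E$ if $j=l$. Choose $w^l$ with $(x^j)^\top Dw^l=\delta_{jl}$, and set

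$$z^l=w^l-\tfrac12\sum_j\big((w^j)^\top Dw^l\big)x^j.$$

Then $(x^j)^\top Dz^l=\delta_{jl}$ and $(z^j)^\top Dz^l=0$.

For a unit vector $a\in\mathbb R^k$, define

$$b_j=\Big(s_j-\sum_ls_la_l^2\Big)a_j,\qquad y(a)=\sum_ja_jx^j+\varepsilon\sum_jb_jz^j.$$

The map $y$ is odd, and it never vanishes because $(z^l)^\top Dy=a_l$. Since $\sum_j a_jb_j=0$ and $\sum_j s_ja_jb_j=\|b\|^2$, a sufficiently small fixed $\varepsilon>0$ gives

$$y^\top Dy=0,\qquad y^\top Hy=2\varepsilon\|b\|^2+O(\varepsilon^2\|b\|^2)\ge\varepsilon\|b\|^2\tag{3.1}$$

for all $a$. Hence $\Phi([a])=Q(y(a))$ defines a smooth map

$$\Phi:\mathbb{RP}^{k-1}\to E\cap d^\perp\cong\mathbb R^{m-2}.$$

At a zero of $\Phi$, Lemma 2.1(a) and (3.1) give $b=0$, so $a=\pm e_j$ for some $j$. Conversely, $y(e_j)=x^j$. Thus $\Phi$ has exactly $k$ zeros.

Let $a(t)=e_j\cos t+v\sin t$, with $v\perp e_j$ a unit vector, and let a dot denote differentiation at $t=0$. Then $\dot b=((s_l-s_j)v_l)_l\neq0$. The matrix $H-s_jD$ annihilates $x^j$, so the terms of order $t^2$ in (3.1) give

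$$\dot y^\top(H-s_jD)\dot y\ge\varepsilon\|\dot b\|^2>0.$$

By Lemma 2.1(b), $\dot\Phi=2Q(x^j,\dot y)\ne0$. The derivative of $\Phi$ is therefore injective at each zero, whence $k-1\le m-2$. If equality holds, $k$ is even by Lemma 2.2. □

**Corollary 3.2** *If $m\ge3$, then $\dim\mathcal L(A)\le m-2$.*

*Proof* The set is semialgebraic and, by Theorem 3.1, has empty interior in $\Pi$. □

## 4 The case of three sets

Throughout this section, $m=3$, $\mathcal L=\mathcal L(A)$ and $K=\operatorname{conv}\mathcal L$. Interiors and boundaries refer to the plane $\Pi$.

### 4.1 Convex position

**Lemma 4.1** *If three distinct points of $\mathcal L$ are collinear, then the segment they span lies in $\mathcal L$.*

*Proof* Let $(x^j,\lambda^j)$, $j=1,2,3$, be corresponding global pairs, and let $\nu\in E$ be a unit normal to the line. By Lemma 2.1(c), $Q(x^j,x^l)=c_{jl}\nu$, where $c_{jj}=0$ and $c_{jl}\ne0$ for $j\ne l$. The matrix $C=(c_{jl})$ is thus nonsingular. For $y(a)=\sum_j a_jx^j$ we have

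$$Q(y(a'),y(a))=(a'^\top Ca)\nu,\qquad y(a')^\top H_{\lambda^1}y(a)=0.$$

The second identity holds because $(x^j)^\top H_{\lambda^1}x^l=(\lambda^l-\lambda^1)\cdot Q(x^j,x^l)=0$. The first shows that $y(a)\ne0$ for $a\ne0$.

The conic $a^\top Ca=0$ in $\mathbb{RP}^2$ is nonsingular and contains $e_1,e_2,e_3$, so it is connected. On it, $y(a)$ is a multiple of a global maximizer by Lemma 2.1(a). The associated $\mu(a)\in\mathcal L$ depends continuously on $[a]$. For every $a'$,

$$0=y(a')^\top H_{\lambda^1}y(a)=(a'^\top Ca)\,(\mu(a)-\lambda^1)\cdot\nu.$$

Hence $\mu$ maps the conic onto a connected subset of the line containing all three points. □

**Lemma 4.2** *No point of $\mathcal L$ is interior to a triangle with vertices in $\mathcal L$.*

*Proof* Suppose $\lambda^0\in\mathcal L$ is interior to the triangle given by global pairs $(x^j,\lambda^j)$, $j=1,2,3$. The vectors $\mu^j=\lambda^j-\lambda^0$ are pairwise independent, and $\sum_j\gamma_j\mu^j=0$ for some $\gamma_j>0$. Put $Q_{jl}=Q(x^j,x^l)$ and

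$$h_{jl}=(x^j)^\top H_{\lambda^0}x^l=\mu^j\cdot Q_{jl}=\mu^l\cdot Q_{jl}.$$

Then $h_{jj}=0$, while $h_{jl}\ne0$ for $j\ne l$ by Lemma 2.1(c). The matrix $(h_{jl})$ is nonsingular and has trace zero. By Lemma 2.3 it has exactly one positive eigenvalue, so its determinant $2h_{12}h_{23}h_{31}$ is positive. After changing signs of the $x^j$, we may assume that all three factors are positive.

Choose $a_j>0$ with

$$a_1a_2h_{12}=\gamma_3,\qquad a_2a_3h_{23}=\gamma_1,\qquad a_3a_1h_{31}=\gamma_2,$$

and set $y=\sum_j a_jx^j$. Since $\gamma_1\,\mu^1\cdot Q_{23}=-(\gamma_2+\gamma_3)h_{23}$, we obtain

$$\tfrac12\mu^1\cdot Q(y)=\gamma_3+\gamma_2+a_2a_3\,\mu^1\cdot Q_{23}=0.$$

Likewise $\mu^2\cdot Q(y)=0$, so $Q(y)=0$. But $y^\top H_{\lambda^0}y=2\sum_j\gamma_j>0$, contrary to Lemma 2.1(a). □

**Theorem 4.3** *If $m=3$, then $\mathcal L\subset\partial K$. Every line meets $\mathcal L$ either in at most two points or in a segment on which one coordinate is constant.*

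*Proof* The second assertion follows from Lemma 4.1 and Theorem 3.1.

Suppose $\lambda^0\in\mathcal L\cap\operatorname{int}K$. By Steinitz's theorem, $\lambda^0$ is interior to the hull of at most four points of $\mathcal L$. Lemma 4.2 leaves only the possibility that $\lambda^0$ is the crossing of the diagonals of a convex quadrilateral $\lambda^1\lambda^2\lambda^3\lambda^4$. By Lemma 4.1, the point $(\lambda^0+\lambda^2)/2$ then belongs to $\mathcal L$. It is interior to the triangle $\lambda^1\lambda^2\lambda^3$, a contradiction. □

### 4.2 Curved arcs

The set $\mathcal L$ can be a curve even for small matrices.

*Example 1* Let $x_1=(p,\xi)$, $x_2=(p',\xi')$, $x_3=v=\pm1$, and

$$\tfrac12x^\top Ax=5pp'+4\xi\xi'+3v(p-p').$$

We may take $v=1$. On $\mathcal M$ we have $(p-p')^2+(\xi\xi')^2=(1-pp')^2$, so the Cauchy–Schwarz inequality gives $x^\top Ax\le10$. Equality holds exactly when $p'=(5p-3)/(5-3p)$ and $\xi\xi'\ge0$. There $\lambda_1=5+3p'$ and $\lambda_2=5-3p$. Hence

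$$\mathcal L=\{\lambda:\ \lambda_1\lambda_2=16,\ \ 2\le\lambda_2\le8,\ \ \lambda_1+\lambda_2+\lambda_3=10\}.$$

A *spectrahedron* is a set $\{\lambda:M(\lambda)\succeq0\}$, where $M$ is an affine map into the real symmetric matrices. We use the following theorem of Helton and Vinnikov [5]. Let $f$ be a real polynomial on a plane with $f(p)\ne0$, having only real zeros on every real line through $p$. Then the component of $\{f\ne0\}$ containing $p$ is convex, and its closure is a spectrahedron.

**Theorem 4.4** *If $m=3$, then $K$ is a spectrahedron. If an irreducible real polynomial $f$ on $\Pi$ vanishes on an arc of $\mathcal L$, then its part of highest degree is a constant multiple of a monomial $d_1^{k_1}d_2^{k_2}d_3^{k_3}$, $d\in E$. In particular, $\mathcal L$ contains no arc of an ellipse.*

*Proof* Let $g(\lambda)=\det H_\lambda$ on $\Pi$. Its part of highest degree is $\pm\prod_i d_i^{n_i}$.

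*Step 1: $f^2$ divides $g$.* At a global pair $(x,\lambda)$, the adjugate of $H_\lambda$ is $c\,xx^\top$, possibly with $c=0$. So $g$ vanishes at $\lambda$, as does its derivative $-c\,x^\top D(d)x$ in each direction $d\in E$. Bézout's theorem gives $g=fh$. On the arc, $h\nabla f=\nabla g=0$, and $\nabla f$ has only finitely many zeros there. Thus $f$ also divides $h$. The assertion on the part of highest degree follows by unique factorization.

*Step 2: $f$ has only real zeros on every transverse line in $\Pi$ through a point $u\in\mathcal L$.* Suppose $f(u+sd)=0$ with $s\notin\mathbb R$, and put $T=D(d)^{-1}H_u$. By Step 1, the generalized eigenspace $W$ of $T$ for $s$ has dimension at least two. The operator $T$ is symmetric for the bilinear form $D(d)$, and $s\ne\bar s$. Hence $W$ and $\overline W$ are orthogonal for this form, and

$$z^*H_uz=\bar z^\top D(d)Tz=0\qquad(z\in W).$$

Since $W\cap\ker H_u=0$, this contradicts Lemma 2.3.

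*Step 3: if $u,u'\in\mathcal L$ and $d=u'-u$ is transverse, then $g$ has no zero strictly between $u$ and $u'$.* Otherwise $H_uz=sDz$ for some real $z\neq0$ and $0<s<1$, where $D=D(d)$. One of the numbers

$$z^\top H_uz=s\,z^\top Dz,\qquad z^\top H_{u'}z=(s-1)\,z^\top Dz$$

is nonnegative. By symmetry, assume it is the first. Let $(x',u')$ be a global pair. Then $x'$ and $z$ are eigenvectors of $D^{-1}H_u$ for the distinct nonzero eigenvalues $1$ and $s$, and $x'^\top H_ux'=x'^\top H_uz=0$. Their span contradicts Lemma 2.3.

*Step 4: description of $K$.* Points and segments are spectrahedra, so assume that $K$ has interior. Apart from finitely many points, the semialgebraic curve $\partial K$ is a finite union of segments and of analytic arcs containing no segment. Each such arc $\Gamma$ consists of extreme points of $K$, so it lies in $\mathcal L$. Let $f$ be an irreducible polynomial vanishing on $\Gamma$. Take a closed subarc $\Gamma_0$ and put $\Omega=\operatorname{int}\operatorname{conv}\Gamma_0$.

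Each $p\in\Omega$ lies on a transverse chord of $\Gamma_0$, so $f(p)\ne0$ by Step 3. Every line through $p$ meets $\Gamma_0$. By Step 2, the polynomial $t^{\deg f}f(p+d/t)$ therefore has only real roots when $d\in E$ is transverse. Its leading coefficient is $f(p)$, so the same holds for all $d\in E$ by continuity. By the Helton–Vinnikov theorem, the closure $K_\Gamma$ of the component of $\{f\ne0\}$ containing $\Omega$ is a spectrahedron, and $f\neq0$ on its interior.

Given $u'\in\mathcal L$, choose $u\in\Gamma_0$, not an endpoint, with $u'-u$ transverse. The open segment from $u$ to $u'$ enters $\Omega$, because $\partial K$ contains no segment near $u$. It avoids $\{f=0\}$ by Step 3, so $u'\in K_\Gamma$. Thus $K\subset K_\Gamma$ and $\Gamma\subset\partial K_\Gamma$.

Finally, intersect the finitely many sets $K_\Gamma$ with the supporting half-planes of the segments in $\partial K$. The result is a spectrahedron that contains $K$ and whose boundary contains $\partial K$. It therefore equals $K$. □

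## 5 Prescribing the dominant multivariate eigenvalues

### 5.1 A sufficient condition

**Definition 5.1** A finite set $L\subset\mathbb R^m$ is *realizable* if $L=\mathcal L(A)$ for a symmetric $A$ with all $n_i=|L|$ whose diagonal blocks are one and the same multiple of the identity.

By (1.3), a scaled and shifted copy of a realizable set arises from a positive definite matrix with $A_{ii}=I$, that is, from a correlation matrix of whitened sets of variables.

Let $L=\{\lambda^1,\dots,\lambda^N\}$ consist of distinct vectors with common sum $c$. Suppose that vectors $q_{kl}=q_{lk}\in E$ satisfy

$$q_{kk}=0,\qquad(\lambda^k-\lambda^l)\cdot q_{kl}=0.\tag{5.1}$$

For $a\in\mathbb R^N$, put

$$R(a)=\sum_{k,l}a_ka_lq_{kl},\qquad F_j(a)=\sum_{k,l}a_ka_l\,(\lambda^k-\lambda^j)\cdot q_{kl}.$$

When $R(a)=0$, the value $F_j(a)$ does not depend on $j$.

**Lemma 5.2** *Let $m\ge3$. Assume (5.1) and the following conditions.*

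*(i) If $R(a)=0$ and $a$ has at least two nonzero entries, then $F_1(a)<0$.*

*(ii) For each $j$, if $\sum_la_lq_{jl}=0$ and $a\notin\mathbb Re_j$, then $F_j(a)<0$.*

*Then $L$ is realizable.*

*Proof* For small $\varepsilon>0$, the $N\times N$ matrices $G_i=I+\varepsilon\big((q_{kl})_i\big)_{k,l}$ are positive definite. Put $X_i=G_i^{1/2}$, and define $x^k\in\mathcal M$ by $x_i^k=X_ie_k$. These vectors are mutually orthogonal. Let $V$ be their span.

We first construct a symmetric $B$ with zero diagonal blocks such that $Bx^k=D(\lambda^k)x^k$ for all $k$. Write

$$G_i\operatorname{diag}(\lambda_i^1,\dots,\lambda_i^N)=S_i+W_i,$$

with $S_i$ symmetric and $W_i$ skew-symmetric. By (5.1), $\sum_iW_i=0$. For $i\ne j$, set

$$C_{ij}=\frac{S_i+S_j}{m-2}-\frac{\sum_lS_l}{(m-1)(m-2)}+\frac{W_i-W_j}{m},\qquad B_{ij}=X_i^{-1}C_{ij}X_j^{-1}.$$

Then $C_{ji}=C_{ij}^\top$ and $\sum_{j\ne i}C_{ij}=S_i+W_i$, as required.

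Repeat this construction with every $\lambda^k$ replaced by $(m-1)\mathbf 1$, and call the result $B^0$. The matrix $P=(m-1)I-B^0$ annihilates $V$. At $\varepsilon=0$, all off-diagonal blocks of $B^0$ equal $I$, so $P$ has $N$ eigenvalues equal to $0$ and all others equal to $m$. We may therefore fix $\varepsilon>0$ such that $P\succeq0$ and $\ker P=V$.

Let $A_\theta=B-\theta P$. Its diagonal blocks are $-\theta(m-1)I$, and each $(x^k,\lambda^k)$ solves (1.2) for $A_\theta$ with objective value $c$. For $y=\sum_k a_kx^k$,

$$Q(y)=\varepsilon R(a),\qquad Q(x^j,y)=\varepsilon\sum_la_lq_{jl},\qquad y^\top(B-D(\lambda^j))y=\varepsilon F_j(a).$$

By (ii), $B-D(\lambda^j)$ is negative definite on the intersection of $V$ with the tangent space of $\mathcal M$ at $x^j$. For a large $\theta_0$, the matrix $A_{\theta_0}-D(\lambda^j)$ is then negative definite on the whole tangent space. So the points $\pm x^j$ have an open neighborhood $U\subset\mathcal M$ on which $y^\top A_{\theta_0}y<c$ except at those points. This remains true for all $\theta\ge\theta_0$.

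By (i), $y^\top By<c$ on $(\mathcal M\setminus U)\cap V$. Since $\mathcal M\setminus U$ is compact and $y^\top Py>0$ off $V$, we have $y^\top A_\theta y<c$ on all of $\mathcal M\setminus U$ for large $\theta$. The global maximizers are then exactly the $\pm x^j$. □

### 5.2 Convex polygons

**Theorem 5.3** *Let $L\subset\mathbb R^3$ be a nonempty finite set of vectors with a common sum. Then $L=\mathcal L(A)$ for some three-set problem if and only if every point of $L$ is a vertex of $\operatorname{conv}L$. In that case $L$ is realizable.*

*Proof* Necessity follows from Theorem 4.3. For sufficiency, the case $N=1$ of Lemma 5.2 is immediate, and for $N=2$ any nonzero $q_{12}$ satisfying (5.1) works.

Let $N\ge3$. Orient $E$, write $[u,v]$ for the determinant on $E$, and number the vertices counterclockwise. For $k<l$, define $q_{kl}\in E$ by

$$u\cdot q_{kl}=\tfrac12[u,\lambda^l-\lambda^k]\qquad(u\in E).$$

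Then (5.1) holds. Extend the indices to $\mathbb Z$ by $\lambda^{k+N}=\lambda^k$ and $a_{k+N}=-a_k$. For fixed $j$, put $v_k=\lambda^k-\lambda^j$ and $Z_j=\sum_{j<k<j+N}a_kv_k$. Then

$$F_j(a)=\sum_{j<k<l<j+N}a_ka_l[v_k,v_l],\tag{5.2}$$

and the linear condition in (ii) is equivalent to $Z_j=0$. All determinants in (5.2) are positive. The form (5.2) is twice the signed area of a polygon, and the claim below expresses the classical fact that this area form has only one positive square.

Let $\nu_j$ be the linear functional on $E$ given by the inner normal of the edge $\lambda^j\lambda^{j+1}$. For $0\le\tau\le1$, the functional $\xi=(1-\tau)\nu_{j-1}+\tau\nu_j$ is positive on all $v_k$ with $j<k<j+N$, except that it vanishes on $v_{j+1}$ if $\tau=1$ and on $v_{j+N-1}$ if $\tau=0$.

*Claim. If $\xi(Z_j)=0$, then $F_j(a)\le0$, and equality forces $a_k=0$ whenever $\xi(v_k)>0$.*

If $\xi(v_k)=0$, the terms of (5.2) involving $v_k$ add up to $\pm a_k[v_k,Z_j]=0$. For the remaining indices, choose a linear functional $\eta$ with $[u,v]=\xi(u)\eta(v)-\xi(v)\eta(u)$, and put $b_k=a_k\xi(v_k)$ and $t_k=\eta(v_k)/\xi(v_k)$. The $t_k$ increase strictly and $\sum_k b_k=0$. Therefore

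$$F_j(a)=\sum_{k<l}b_kb_l(t_l-t_k)=-\sum_i(t_{i+1}-t_i)\Big(\sum_{k\le i}b_k\Big)^2,$$

which proves the claim.

The claim with $\tau=1/2$ gives (ii). To prove (i), suppose that $R(a)=0$, that $a$ has at least two nonzero entries, and that the common value of the $F_j(a)$ is nonnegative. The support of $a$ is not a pair of adjacent vertices, since that would give $R(a)\ne0$. By the claim, $\xi(Z_j)\ne0$ for all $j$ and $\tau$. Thus $\nu_{j-1}(Z_j)$ and $\nu_j(Z_j)$ are nonzero and have the same sign.

Also $\nu_j(Z_j)=\nu_j(Z_{j+1})$, because $\nu_j(\lambda^{j+1}-\lambda^j)=0$. Hence the sign of $\nu_j(Z_j)$ is the same for all $j\in\mathbb Z$. This contradicts $Z_{j+N}=-Z_j$. So (i) holds, and Lemma 5.2 applies. □

### 5.3 Sharpness of the bound on lines

**Theorem 5.4** *Let $m\ge3$, and let $L\subset\mathbb R^m$ consist of $N\ge1$ vectors with a common sum, spanning an affine subspace of dimension $h$. If $2\lceil N/2\rceil+h\le m$, then $L$ is realizable.*

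*Proof* Put $k=2\lceil N/2\rceil$. We construct $k-1$ quadratic forms on $\mathbb R^k$ having exactly $k$ common real projective zeros, all nondegenerate and linearly independent.

In coordinates $w_0,\dots,w_{k-1}$, take first the forms $w_0w_{j+1}-w_j^2$, $1\le j\le k-2$. Their common zeros with $w_0=1$ are the points

$$w(t)=(1,t,t^2,t^4,\dots,t^{2^{k-2}}).$$

Consider the $k+1$ exponents

$$0,\ 1;\qquad 2^j,\ 2^j+1\quad(1\le j<k/2);\qquad 2^{k-1}.$$

They increase and alternate in parity. Let $p\ne0$ be a polynomial with these exponents that vanishes at $1,\dots,k$. By Descartes' rule, its coefficients are nonzero and alternate in sign, these roots are simple, and there is no other positive root. Since $p(0)\ne0$ and $p(-t)$ has no sign change, there is no other real root.

Obtain the last form from $p$ by replacing the monomials $1$, $t$, $t^{2^j}$, $t^{2^j+1}$, $t^{2^{k-1}}$ with $w_0^2$, $w_0w_1$, $w_0w_{j+1}$, $w_1w_{j+1}$, $w_{k-1}^2$, respectively. If $w_0=0$, the $k-1$ equations force $w=0$. Their projective zeros are thus $w(1),\dots,w(k)$. These are nondegenerate because the roots of $p$ are simple. They are independent because a nonzero polynomial with at most $k$ terms has fewer than $k$ positive roots.

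Use these zeros as a basis, and restrict to the span of the first $N$. We obtain a symmetric bilinear map $\beta:\mathbb R^N\times\mathbb R^N\to\mathbb R^{k-1}$ such that $\beta(a,a)=0$ exactly on the coordinate axes, and $\ker\beta(e_j,\cdot)=\mathbb Re_j$.

The vectors of $E$ orthogonal to all differences of points of $L$ form a space of dimension $m-1-h\ge k-1$. Embed $\mathbb R^{k-1}$ in it and take $q_{jl}=\beta(e_j,e_l)$. Then (5.1) holds, and conditions (i) and (ii) of Lemma 5.2 hold vacuously. □

Taking $h\le1$ and using Theorem 3.1, we obtain a complete description on transverse lines.

**Corollary 5.5** *Let $m\ge3$, and let $L$ be a nonempty subset of a transverse line with direction in $E$. Then $L=\mathcal L(A)$ for some $m$-set problem if and only if $|L|\le2\lfloor(m-1)/2\rfloor$.*

### 5.4 Sets with constant coordinates

**Theorem 5.6** *For every nonempty compact semialgebraic set $S\subset\mathbb R^k$, there are $m$ and $A$ such that*

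$$\mathcal L(A)=\Big\{\Big(s_1,\dots,s_k,-\sum_j s_j,0,\dots,0\Big):\ s\in S\Big\}.$$

*For the unit ball one can take $m=k+2$, so Corollary 3.2 is sharp.*

*Proof* We begin with a standard reduction. The set $S$ is a finite union of sets defined by finitely many non-strict polynomial inequalities [1, Theorem 2.7.2]. With squared slack variables, it becomes the projection of a compact real algebraic set onto its first $k$ coordinates. After adding coordinates for monomials and one further slack variable, we may take this algebraic set to be

$$Z=\{z\in\mathbb R^e:\ \|z\|=\rho,\ f_1(z)=\dots=f_l(z)=0\},\qquad\rho>0,\quad\deg f_i\le2.$$

Homogenize each $f_i$ to a quadratic form $\hat f_i(u_0,z)$. For small $\varepsilon>0$, the form $\frac12(u_0^2+\|y\|^2)+\varepsilon\hat f_i(u_0,\rho y)$ has a positive definite matrix $G_i$. Take scalar blocks $u_1,\dots,u_k,u_0$, a block $y\in\mathbb R^e$ and blocks $w_1,\dots,w_l\in\mathbb R^{e+1}$, and define

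$$x^\top Ax=2\rho\sum_{j=1}^k\big[(u_j-u_0)y_j-(u_j-u_0)^2\big]-\sum_{i=1}^l\big\|w_i-G_i^{1/2}(u_0,y)\big\|^2.$$

On $\mathcal M$, each bracket vanishes if $u_j=u_0$ and is negative otherwise. The vectors $G_i^{1/2}(u_0,y)$ all have norm one exactly when $\rho u_0y\in Z$. Hence $r^*=0$, and the global maximizers are given by

$$u_j=u_0,\qquad z:=\rho u_0y\in Z,\qquad w_i=G_i^{1/2}(u_0,y).$$

At such a point the multiplier of $u_j$ is $z_j$ for $1\le j\le k$, that of $u_0$ is $-\sum_{j\le k}z_j$, and all others vanish. For the unit ball, take $e=k+1$, $\rho=1$ and $l=0$. □

## 6 Concluding remarks

When uniqueness fails, the dominant multivariate eigenvalues still obey restrictions that do not depend on the block sizes. We have determined all finite sets that occur for three sets of variables, and all subsets of transverse lines that occur for any $m\ge3$. Up to scaling and a shift, each of them arises from a positive definite correlation matrix with identity diagonal blocks.

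Two questions are not settled here. For infinite sets with $m=3$, Theorems 4.3 and 4.4 give necessary conditions, and we have not shown that they are sufficient. For $m=4$, the bound on transverse lines is still two, which suggests that $\mathcal L(A)$ again lies on the boundary of its convex hull in $\Pi$. We have neither a proof nor a counterexample.
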